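\documentclass{ifacconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\newtheorem{example}[thm]{Example}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\begin{frontmatter}

\title{Networks of Stokes-Dirac structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

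\begin{abstract}
A formally skew-adjoint pair of constant coefficient differential operators, of full rank at every complex frequency, defines a Dirac structure on $\mR^n$. We ask when it can be built from finitely many Stokes-Dirac structures and a constant junction, in such a way that the result, with the boundary flows and efforts of its parts, is again a Dirac structure. For smooth compactly supported fields and boundaries with generic normals, this is possible exactly when the boundary form of the plane waves is split over the field of rational functions of the normal. For $n=1$ this is the known condition of signature zero. For $n\geq 2$ signature zero in almost all directions is not sufficient, the Weyl operator being a counterexample, but it does imply that $2^{n-1}$ copies can be built. The analogous construction for Lagrangian subspaces meets no obstruction.
\end{abstract}

\end{frontmatter}

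\section{Introduction}
In a port-Hamiltonian model the exchange of power is described by a Dirac structure. For distributed systems the basic example is the Stokes-Dirac structure of \cite{JGP}, whose boundary flow and effort are the restrictions of two differential forms. On an interval, \cite{legorrec} treated general skew-adjoint operators and \cite{source} treated pairs of operators; see also \cite{implicit,gernandt}. In \cite{source} the power through an end point is a quadratic form $\Sigma$, and the boundary variables at that point are split into flows and efforts when $\Sigma$ has signature zero. The same paper suggests the exterior derivative as the way to higher dimensions. The multi-dimensional theories of \cite{skrepek,brugnoli,bendimerad} start from a block off-diagonal operator, or from a Green identity in which the boundary term is already a product of flows and efforts.

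The present paper asks how far the exterior derivative reaches: {\it which differential operator Dirac structures are interconnections of Stokes-Dirac structures, boundary ports included?} We answer this for constant coefficient pairs in $n$ variables that have full rank at every complex frequency. Fields are smooth with compact support. Boundaries may be curved, but their normals have to avoid an algebraic cone, and an example shows that some normals must in general be excluded. The criterion (Theorem \ref{th:main}) is to compute $\Sigma$ for plane waves with an indeterminate direction $\nu$, and to check that it is split over the {\it field of rational functions} of $\nu$. This is stronger than signature zero for real $\nu$, and the difference is governed by sums of squares. For instance, the Weyl operator on $\mR^3$ fails the test because $\nu_1^2+\nu_2^2+\nu_3^2$ is not a sum of two squares of rational functions, while two copies of it pass.

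Witt classes of boundary forms have been used for quantum lattice systems by \cite{haah} and \cite{ruba}. There the normal is fixed and the variables are the tangential translations, whereas here the normal is the variable. Sums of squares of rational functions entered the theory of dissipative distributed systems in \cite{pillai}. Local self-adjoint boundary conditions for Dirac operators are characterized in \cite{grosse}; these may depend on the boundary point in any smooth way, which is a different problem. Our construction combines the lattice method of \cite{springer} with the classical Ostrogradsky momenta; for jet variables in port-Hamiltonian theory see \cite{schoeberl}.

\section{Recall of hermitian forms and lossless realizations}
\label{sec:recall}
Let $\mF$ be a field of characteristic zero with a possibly trivial involution, and let $A^*$ denote the conjugate transpose. The {\it non-degenerate part} of a hermitian form is its quotient by its radical. A non-degenerate form is {\it split} if it vanishes on a subspace of half the dimension. Modulo split forms, the finite-dimensional non-degenerate forms make up the {\it Witt group} $W(\mF)$, and a form has class zero only if it is split. We write $\langle a_1,\dots,a_l\rangle$ for the class of $\diag(a_1,\dots,a_l)$. We will use the following fact; see \cite{scharlau}.
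\begin{itemize}
\item[(W)] If a subspace $\cC$ of a non-degenerate space satisfies $\cC^\perp\subset\cC$, then the non-degenerate part of $\cC$ has the same class as the whole space.
\end{itemize}

Extend the involution to $\mF(t)$ by $t^*=-t$, and let a bar denote conjugation of the coefficients only. Consider a proper $m\times m$ matrix $G=-G^*$ over $\mF(t)$, with a minimal realization
\[
G(t)=D+C(tI-A)^{-1}B=D+\textstyle\sum_{i\geq1}G_it^{-i}.
\]
Then $(-A^*,C^*,B^*,-D^*)$ is a minimal realization as well. Hence $D=-D^*$, and there is a unique invertible $S$ with
\begin{equation}\label{S}
SA=-A^*S,\quad SB=C^*,\quad B^*S=C .
\end{equation}
By uniqueness $S=S^*$. From \eqref{S} we obtain
\begin{gather*}
H_{ij}:=(-1)^iG_{i+j+1}=(A^iB)^*S(A^jB),\quad i,j\geq0,\\
\frac{\bar G(\zeta)^\top+G(\eta)}{\zeta+\eta}=B^*(\zeta I-A^*)^{-1}S(\eta I-A)^{-1}B .
\end{gather*}
Let $M(t)$ be a polynomial matrix whose columns span the graph of $G$, so that
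\[
M=\begin{bmatrix}G\\ I\end{bmatrix}M_e,\ \ \rank M_e=m,\quad\mbox{and put}\quad Q=\begin{bmatrix}0&I\\ I&0\end{bmatrix}.
\]
The matrix $Z=(tI-A)^{-1}BM_e$ is polynomial by observability, since $(tI-A)Z$ and $CZ$ are. Its rows are independent over $\mF$ by controllability, and
\begin{equation}\label{fac}
\frac{\bar M(\zeta)^\top QM(\eta)}{\zeta+\eta}=\bar Z(\zeta)^\top SZ(\eta).
\end{equation}
This gives the following version of the factorization used in \cite{QDF,source}.
\begin{proposition}\label{prop:S}
Both the matrix $H=(H_{ij})$ and the coefficient matrix of the two-variable polynomial matrix \eqref{fac} have non-degenerate part $S$.
\end{proposition}

\section{Pairs of differential operators in several variables}
\label{sec:pairs}
Let $R=\mR[s_1,\dots,s_n]$, with field of fractions $K$ and involution $s^*=-s$. The indeterminate $s_i$ acts on functions of $z\in\mR^n$ as $\partial_i$, so that $F^*$ is the formal adjoint of $F$. A {\it Dirac pair} consists of $m\times m$ matrices $F,E$ over $R$ with
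\begin{gather}
FE^*+EF^*=0,\label{skew}\\
\rank\begin{bmatrix}F(s)&E(s)\end{bmatrix}=m,\quad\forall s\in\mC^n.\label{rank}
\end{gather}
It defines the relation
\begin{equation}\label{pde}
F(\partial)f+E(\partial)e=0
\end{equation}
for $w=(f,e)$. By the Nullstellensatz, a polynomial matrix of full rank at all complex points has a polynomial one-sided inverse. Hence $\begin{bmatrix}F&E\end{bmatrix}$ and
\[
M=\begin{bmatrix}E^*\\ F^*\end{bmatrix}
\]
form a split exact sequence. In any space of functions closed under differentiation, the solutions of \eqref{pde} are therefore the functions $w=M(\partial)\ell$.

Put $t=s_1$, $\nu_i=s_i/s_1$ and
\[
\nu=(1,\nu_2,\dots,\nu_n),\qquad k=\mR(\nu_2,\dots,\nu_n).
\]
Then $s=t\nu$, $K=k(t)$ and $R\subset k[t]$. The involution is trivial on $k$, and the degree in $t$ is the total degree in $s$.
\begin{definition}
The {\it boundary form} $\Sigma$ of a Dirac pair is the non-degenerate part, over $k$, of the coefficient matrix of
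\[
\Pi(\zeta,\eta)=M(\zeta\nu)^\top QM(\eta\nu)/(\zeta+\eta).
\]
\end{definition}
For almost all real $\nu$ this specializes, up to sign, to the matrix $\Sigma$ which \cite{source} attach to the solutions of \eqref{pde} that depend on $\nu\cdot z$ only.

We will need a description of \eqref{pde} by one skew-adjoint operator. Let $L=MK^m$. Dividing a column reduced basis by powers of $t$ gives a basis of $L$ whose value at $t=\infty$ spans an $m$-dimensional isotropic subspace of $k^{2m}$. Choose $e_i$, $i\in I$, that are coordinates on the projection of this subspace to the efforts. Together with $f_i$, $i\notin I$, they are coordinates on the subspace itself, by isotropy. Interchanging $f_i$ and $e_i$ for $i\notin I$ affects neither $\Sigma$ nor the power $e^\top f$. So from now on we assume that $L$ is the graph of a {\it proper} matrix
\[
G=-F^{-1}E=E^*(F^*)^{-1}=-G^*,
\]
and we put $r=\deg\det F$.

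For the rest of this section choose linear coordinates $s=(s_1,s')$ in which $\det F$ contains the monomial $s_1^r$, and let $R'=\mR[s']$. Then $(F^*)^{-1}$ and $G$ are Laurent series in $s_1^{-1}$ over $R'$, and $G=D+O(s_1^{-1})$ with $D$ constant. The module $R^m/F^*R^m$ is finitely generated over $R'$. It is projective, because taking the polynomial part of $(F^*)^{-1}u$ is an $R'$-linear left inverse of $F^*$. By the Quillen-Suslin theorem \citep{quillen} it is free, and its rank is $r$. In a basis, let $A$ be multiplication by $s_1$, let $B$ be the natural map from $(R')^m$, and let $C$ send the class of $u$ to the coefficient of $s_1^{-1}$ in $Gu$. Then
\[
G=D+C(s_1I-A)^{-1}B .
\]
By \eqref{rank}, $G(\cdot,s')$ has McMillan degree $r$ for every complex $s'$, so the realization is minimal for every $s'$. The matrix $S$ of \eqref{S}, taken over $\mR(s')$, maps the controllability matrix of $(A,B)$ to that of $(-A^*,C^*)$. Both have polynomial right inverses, so $S$ and $S^{-1}$ are polynomial. Thus $P=S(s_1I-A)$ satisfies
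\begin{equation}\label{P}
P=-P^*,\qquad G=D+CP^{-1}C^*,
\end{equation}
and by the Hautus test $\left[\begin{smallmatrix}P\\ C\end{smallmatrix}\right]$ has a polynomial left inverse.

It follows that $\Xi=P^{-1}C^*F^*$ is polynomial, since $P\Xi$ and $C\Xi=E^*-DF^*$ are. If $w=M(\partial)\ell$, then $\chi=\Xi(\partial)\ell$ solves
\begin{equation}\label{model}
P(\partial)\chi=C^*(\partial)e,\qquad f=C(\partial)\chi+De .
\end{equation}
Conversely \eqref{model} implies \eqref{pde}, because $FC=-\Xi^*P$ and $FD+E=\Xi^*C^*$. We have shown the following.
\begin{proposition}\label{prop:model}
Consider a Dirac pair with $G$ proper. There are matrices $P,C$ over $R$ and a constant $D=-D^\top$ satisfying \eqref{P}, such that $\begin{bmatrix}P&C^*\end{bmatrix}$ has a polynomial right inverse, and \eqref{pde} holds if and only if \eqref{model} holds for some $\chi$.
\end{proposition}

\section{Networks over domains with boundary}
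\label{sec:net}
A {\it domain} is a smooth $n$-dimensional submanifold $X\subset\mR^n$ with boundary $\Gamma$ and outward unit normal $\hat\nu$. It need not be closed; a polyhedron without its edges is allowed. {\it All fields on $X$ and $\Gamma$ are smooth with compact support.} They need not vanish on $\Gamma$.

The Stokes-Dirac structure of degree $q$ has as efforts a $q$-form $\omega$ and an $(n-1-q)$-form $\omega'$, and as flows their exterior derivatives, with signs such that the power density is $\rd(\omega\wedge\omega')$. Its boundary variables are the pull-backs of $\omega$ and $\omega'$ to $\Gamma$. In degree $0$ the efforts are a potential $\varphi$ and a current $j$, the flows are $\dv j$ and $\nabla\varphi$, and the boundary variables are $\varphi|_\Gamma$ and $\hat\nu\cdot j$.

Take finitely many such structures, of any degrees, and collect the components of their efforts in $x(z)\in\mR^{m'}$. The flows are $J_0(\partial)x$, with $J_0(s)$ symmetric and linear in $s$. Let $\tau x$ be the list of boundary variables. On all such lists $b$ define
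\[
\langle b_1,b_2\rangle_\Gamma=\sum\int_\Gamma(\omega_1\wedge\omega_2'+\omega_2\wedge\omega_1').
\]
A {\it junction} is a constant Dirac structure on the variables $(w,x,y)\in\mR^{2m}\times\mR^{m'}\times\mR^{m'}$, that is, a subspace $\mathcal{D}_0$ of dimension $m+m'$ on which $e^\top f=x^\top y$. The resulting {\it network} assigns to each domain the space
\[
\cN_X=\{(w,\tau x)\mid (w,x,J_0(\partial)x)\in\mathcal{D}_0\mbox{ on }X\}.
\]
By Stokes' theorem $\cN_X\subset\cN_X^\perp$ for the bilinear form
\[
\int_Xw_1^\top Qw_2\,dz-\langle b_1,b_2\rangle_\Gamma .
\]
\begin{definition}
The network {\it realizes} $(F,E)$ on $X$ if the components $w$ of $\cN_X$ are exactly the solutions of \eqref{pde}, and $\cN_X$ is a Dirac structure, i.e., $\cN_X=\cN_X^\perp$.
\end{definition}
The second requirement is essential, since in infinite dimensions a composition of Dirac structures need not be Dirac \citep{kurula}. On $z\leq0$ the junction $\varphi=j=e$, $f=\varphi'+j'$ produces the equation $f=2e'$. But it ties the boundary flow to the boundary effort, and $w=0$, $b=(1,-1)$ lies in $\cN_X^\perp$ and not in $\cN_X$.

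\subsection{The boundary form of a network}
Suppose that a network realizes $(F,E)$ on the half-spaces $\hat\nu\cdot z\leq0$ for a non-empty open set of $\hat\nu$. We show in three steps that $\Sigma$ is split.

We may take $\hat\nu$ proportional to a real $\nu=(1,\nu_2,\dots,\nu_n)$, and use the coordinates $\nu\cdot z$ and $z'=(z_2,\dots,z_n)$. This amounts to substituting $s=t\nu+\xi$, where $\xi=(0,\xi_2,\dots,\xi_n)$ stands for the derivatives along $z'$. Let $\mF=k(\xi_2,\dots,\xi_n)$, with $\xi^*=-\xi$. In these coordinates $\tau x=T(\nu)x$ with $T$ polynomial, and $\langle b_1,b_2\rangle_\Gamma=\pm\int b_1^\top Q_\Gamma b_2\,dz'$, where $Q_\Gamma$ is constant and split, and $T^\top Q_\Gamma T=J_0(\nu)$.

Note that a compactly supported function on a half-space vanishes if it is annihilated by a non-zero constant coefficient operator. Indeed, for almost every frequency its Fourier transform in $z'$ is a compactly supported solution of a non-trivial ordinary differential equation on a half-line.

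{\it Step 1.} Write the network equations as $\Theta(\partial)(w,x)=0$. Let the columns of the polynomial matrix $\left[\begin{smallmatrix}M_1\\ M_2\end{smallmatrix}\right]$, partitioned as $(w,x)$, span $\ker\Theta$ over $K$. Since $\mathcal{D}_0$ is constant and isotropic, we have, as polynomials over $\mF$,
\begin{equation}\label{flux}
\bar M_1(\zeta)^\top QM_1(\eta)=(\zeta+\eta)\bar M_2(\zeta)^\top J_0(\nu)M_2(\eta).
\end{equation}
In particular $M_1^*QM_1=0$, so $\rank M_1\leq m$. If a polynomial row $c$ satisfies $cM_1=0$, then a non-zero multiple of $\begin{bmatrix}c&0\end{bmatrix}$ is a polynomial combination of the rows of $\Theta$. Hence $c(\partial)w=0$ for all solutions of \eqref{pde}, and $cM=0$. Thus the columns of $M_1$ span $L$.

Let $S$ belong to $G(t\nu+\xi)$ as in \eqref{S}, and let $\cC$ be the $\mF$-span of the columns of the coefficients of $TM_2(t)$. By \eqref{flux} and Proposition \ref{prop:S}, the non-degenerate part of $Q_\Gamma$ on $\cC$ is $S$.

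{\it Step 2.} We claim that $\cC^\perp\subset\cC$. Otherwise there are $b_1,b_2\in\cC^\perp$, polynomial in $\nu$ and $\xi$, with $b_1^*Q_\Gamma b_2\neq0$. The rows $\begin{bmatrix}0&b_i^*Q_\Gamma T\end{bmatrix}$ annihilate $\ker\Theta$. So after multiplication by a polynomial $p(\nu,\xi,t)\neq0$ they are polynomial combinations of the rows of $\Theta$. Fix a real $\nu$ in the given open set for which $p$ and $b_1^*Q_\Gamma b_2$ remain non-zero. On this half-space $b_i^*Q_\Gamma Tx=0$ for all solutions of the network equations. Therefore $(0,b_i\phi_i)\in\cN_X^\perp$ for all test functions $\phi_i(z')$. The pairing of these two elements is $\pm\int\phi_1(b_1^*Q_\Gamma b_2)\phi_2\,dz'$, which is not always zero. This contradicts $\cN_X^\perp=\cN_X$. By (W), $S$ is split over $\mF$.

{\it Step 3.} The leading coefficient of $\det F(t\nu+\xi)$ lies in $k$. Hence the matrix $H(\xi)$ of Proposition \ref{prop:S} has entries in $k[\xi]$. By \eqref{rank} the McMillan degree is $r$ both over $\mF$ and at $\xi=0$, so $H(\xi)$ and $H(0)$ have rank $r$. Choose a principal $r\times r$ submatrix $H_0(\xi)$ with $H_0(0)$ invertible. It is congruent to $S$, and $H_0(0)$ is congruent to $\Sigma$. An isotropic subspace of $H_0(\xi)$ of dimension $r/2$ has a basis that is polynomial in $\xi_n$ and remains independent at $\xi_n=0$. So the form remains split at $\xi_n=0$. Repeating this for $\xi_{n-1},\dots,\xi_2$ proves the following.
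\begin{proposition}\label{prop:nec}
If a network realizes a Dirac pair on the half-spaces with normals in a non-empty open set, then $\Sigma$ is split over $k$.
\end{proposition}

\subsection{Reduction to even order}
Now suppose that $\Sigma$ is split, and take $P,C,D$ from Proposition \ref{prop:model}. If $r=0$ the relation is $f=De$ and is itself a junction, so let $r>0$. We look for a substitution that turns $P$ into an operator of even order with invertible principal part.

Let $\cO\subset K$ be the discrete valuation ring of elements of degree $\leq0$. A {\it lattice} is the $\cO$-span $\cL$ of a basis of $K^r$. Its dual is
\[
\cL^\#=\{v\in K^r\mid u^*Pv\in\cO\mbox{ for all }u\in\cL\},
\]
and $\cL$ is {\it integral} if $\cL\subset\cL^\#$. By \eqref{P},
\begin{equation}\label{gram}
(P^{-1}C^*)^*P(P^{-1}C^*)=D-G
\end{equation}
has entries in $\cO$. So $P^{-1}C^*\cO^m+t^{-l}\cO^r$ is integral for large $l$. All integral lattices containing it lie in its dual, and we choose a maximal one, $\cL$. Then $C\cL\subset\cO^m$. Moreover $t^{-1}\cL^\#\subset\cL$. For if the least $l$ with $t^{-l}\cL^\#\subset\cL$ were at least $2$, then $\cL+t^{1-l}\cL^\#$ would be a larger integral lattice.

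We claim that $\cL^\#=\cL$. The argument is a form of the reciprocity law for residues of forms, cf.\ \cite{scharlau}. Let $\res$ denote the coefficient of $t^{-1}$ in the expansion at $t=\infty$. Then $\res(u^*Pv)$ is a non-degenerate symmetric $k$-bilinear form on $K^r$. It has two isotropic subspaces
\begin{align*}
I_1&=k[t]^r,& I_1^\perp&=P^{-1}k[t]^r,\\
I_2&=t^{-1}\cL,& I_2^\perp&=t^{-1}\cL^\#,
\end{align*}
and $I_i^{\perp\perp}=I_i$. Since $\begin{bmatrix}P&C^*\end{bmatrix}$ is right invertible, $I_1^\perp/I_1$ is spanned by the columns of $t^iP^{-1}C^*$, $i\geq0$. By \eqref{gram} their Gram matrix is $-H$, so the form on $I_1^\perp/I_1$ is $-\Sigma$. On the other hand, $I_2^\perp/I_2$ has no non-zero isotropic vector. Indeed, if $u\in\cL^\#$ then $\deg u^*Pu\leq1$. If $t^{-1}u$ is isotropic this degree is at most $0$, so $\cL+\cO u$ is integral and $u\in\cL$.

To compare the two quotients put $I_0=I_1^\perp\cap I_2^\perp$. The sum $I_1+I_2$ contains $k[t]^r+t^{-l}\cO^r$ for some $l$. So it has finite codimension, and every $k$-linear functional vanishing on it has the form $u\mapsto\res(u^*v)$ with $v\in k[t]^r$. Hence $I_0^\perp=I_1+I_2$. The orthogonal complement of the image of $I_0$ in $I_1^\perp/I_1$ is therefore the image of $I_2\cap I_1^\perp$, which is contained in $I_0$. The same holds with the indices exchanged. By (W) both quotients have the class of the non-degenerate part of $I_0$. So $I_2^\perp/I_2$ is split, hence zero, and the claim follows.

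Multiply a basis matrix of $\cL$ by a common denominator in $R$ of degree $\kappa\geq1$, chosen so large that $t^{-\kappa}\cO^r\subset\cL$. This gives a matrix $V$ over $R$ such that $t^{-\kappa}V$ is a basis matrix of $\cL$. Put $U=\begin{bmatrix}V&I_r\end{bmatrix}$. The columns of $t^{-\kappa}U$ lie in $\cL$, and $\cL^\#=\cL$ says that $t^{-2\kappa}V^*PV$ is invertible over $\cO$. This yields the following.
\begin{proposition}\label{prop:even}
If $\Sigma$ is split, there are $\kappa\geq1$ and a polynomial matrix $U=\begin{bmatrix}V&I_r\end{bmatrix}$, with $V$ square, such that $\hat P=U^*PU$ has degree $\leq2\kappa$, $\hat C=CU$ has degree $\leq\kappa$, and the homogeneous part of degree $2\kappa$ of $V^*PV$ has a determinant $h(s)\neq0$.
\end{proposition}

\subsection{Construction of the network}
With multi-indices $|\alpha|,|\beta|\leq\kappa$ write
\[
\hat P=\sum(-s)^\alpha P_{\alpha\beta}s^\beta,\qquad\hat C=\sum C_\alpha s^\alpha .
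\]
Since $\hat P=-\hat P^*$ we may assume $P_{\alpha\beta}=-P_{\beta\alpha}^\top$. For each $|\alpha|<\kappa$ take $2r$ Stokes-Dirac structures of degree $0$, with potentials $\varphi_\alpha\in\mR^{2r}$ and currents $j_\alpha=(j_{\alpha,1},\dots,j_{\alpha,n})$. Let $1_i$ be the $i$-th unit multi-index. The junction requires that there are $\psi_\alpha\in\mR^{2r}$, $|\alpha|\leq\kappa$, with
\begin{equation}\label{junction}
\begin{aligned}
&\varphi_\alpha=\psi_\alpha,\quad\partial_i\varphi_\alpha=\psi_{\alpha+1_i},&&|\alpha|<\kappa,\\
&\dv j_\alpha+\textstyle\sum_ij_{\alpha-1_i,i}=\mu_\alpha,&&|\alpha|\leq\kappa,\\
&f=\textstyle\sum_\alpha C_\alpha\psi_\alpha+De,
\end{aligned}
\end{equation}
where $\mu_\alpha=C_\alpha^\top e-\sum_\beta P_{\alpha\beta}\psi_\beta$, and undefined terms are zero. These are algebraic relations between flows and efforts, and they give $x^\top y=\sum\psi_\alpha^\top\mu_\alpha=e^\top f$. The parameters $(e,\psi_\alpha)$ map injectively to $(e,\varphi,\nabla\varphi)$. The last two lines prescribe the transposed map on the $m+m'$ dual variables $(f,\dv j,j)$. So the dimension is $m+m'$, as required of a junction.

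On a domain, the first line says that $\psi_\alpha=\partial^\alpha\psi$ for one field $\psi$. The second says that for all fields $\phi$
\begin{equation}\label{current}
\sum_{|\alpha|\leq\kappa}\mu_\alpha^\top\partial^\alpha\phi=\sum_i\partial_i\sum_{|\alpha|<\kappa}j_{\alpha,i}^\top\partial^\alpha\phi .
\end{equation}
By integration by parts, such $j$ exist if and only if $\sum(-\partial)^\alpha\mu_\alpha=U^*(C^*e-PU\psi)$ vanishes. As $U$ contains an identity block, this means
\begin{equation}\label{el}
C^*e-PU\psi=0,
\end{equation}
and $\chi=U\psi$ is arbitrary. By Proposition \ref{prop:model} the components $w$ of $\cN_X$ are exactly the solutions of \eqref{pde}.

The boundary effort and flow are the arrays
\[
\gamma\psi=(\partial^\alpha\psi|_\Gamma)_{|\alpha|<\kappa},\qquad\gamma'j=(\hat\nu\cdot j_\alpha)_{|\alpha|<\kappa}.
\]
With $a(\phi,\psi)=\int_X\sum(\partial^\alpha\phi)^\top P_{\alpha\beta}\partial^\beta\psi$, which is skew-symmetric, integration of \eqref{current} gives
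\begin{equation}\label{green}
\int_\Gamma(\gamma\phi)^\top\gamma'j=\int_Xe^\top\hat C\phi-a(\phi,\psi).
\end{equation}
It remains to prove $\cN_X^\perp\subset\cN_X$ when $h(\hat\nu)\neq0$ everywhere on $\Gamma$. We need two preparations.

{\it Boundary jets.} Let $\cH$ be the space of all arrays $\gamma\phi$, and $\cG$ the space of all $\gamma'j$ with $j$ solving \eqref{current} for $\mu=0$. For the $L^2$ pairing of arrays on $\Gamma$ we claim
\begin{equation}\label{GH}
\cG^\perp\subset\cH,\qquad\cH^\perp\subset\cG .
\end{equation}
It suffices to treat scalar $\phi$. The operators $\partial_{il}=\hat\nu_i\partial_l-\hat\nu_l\partial_i$ are tangent to $\Gamma$, and formally skew-adjoint there by the divergence theorem. For an array $u$ consider Whitney's compatibility conditions
\[
(\cT u)_{il\alpha}=\hat\nu_iu_{\alpha+1_l}-\hat\nu_lu_{\alpha+1_i}-\partial_{il}u_\alpha,
\]
where $i<l$ and $|\alpha|\leq\kappa-2$. Clearly $\cT\cH=0$. For any field $\sigma$, the vector field with $i$-th component $\partial_l(\sigma\partial^\alpha\phi)$, $l$-th component $-\partial_i(\sigma\partial^\alpha\phi)$ and no others is divergence free for all $\phi$. Its coefficients $j$ thus solve \eqref{current} for $\mu=0$, and $\int_\Gamma u^\top\gamma'j=\int_\Gamma\sigma(\cT u)_{il\alpha}$. Hence $\cG$ contains the image of $\cT^*$.

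Regard an array $u$ as a list of symmetric tensors of orders $0,\dots,\kappa-1$. By prescribing normal derivatives we find $\phi$ such that all tensors of $v=u-\gamma\phi$ vanish on $(\hat\nu,\dots,\hat\nu)$. Such a tensor is a linear function of its contractions with tangent vectors. These are given by $\cT v=\cT u$ and by tangential derivatives of the preceding tensor. By induction $v=\cK\cT u$, where $\cK$ is a differential operator on $\Gamma$ independent of $u$. So $u-\cK\cT u\in\cH$ for all $u$. If $u\in\cG^\perp$ then $\cT u=0$, whence $u\in\cH$. If $u'\in\cH^\perp$ then $u'=\cT^*\cK^*u'\in\cG$. This proves \eqref{GH}.

{\it Boundary layers.} Choose an open set $X'$ in which $X$ is closed, and a smooth $\rho$ on $X'$ with $X=\{\rho\geq0\}$, $\Gamma=\{\rho=0\}$ and $\nabla\rho=-\hat\nu$ on $\Gamma$. Let $\theta_i$, $i\in\mathbb{Z}$, be the distributions supported in $[0,\infty)$ with $\theta_0$ the Heaviside function and $\theta_i'=\theta_{i+1}$. Let $\cV_l$ consist of the finite sums $\sum_{i\leq l}\phi_i\theta_i(\rho)$ with test functions $\phi_i$ on $X'$, and let $\cV=\bigcup_l\cV_l$. We use the same notation for vectors. For $l\geq0$, $\cV_{-l}$ consists of the fields on $X$, extended by zero, whose derivatives of order $<l$ vanish on $\Gamma$.

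Since $\rho\,\theta_l(\rho)=(1-l)\theta_{l-1}(\rho)$, the coefficient $\phi_l|_\Gamma$ identifies $\cV_l/\cV_{l-1}$ with the fields on $\Gamma$. An operator $p(\partial)$ of degree $d$ maps $\cV_l$ to $\cV_{l+d}$, and multiplies this coefficient by its principal part $p_d(-\hat\nu)$. We claim that for $\chi\in\cV$
\begin{equation}\label{division}
V^*P\chi\in\cV_\kappa\ \Longrightarrow\ \chi=U\psi_1\mbox{ for some }\psi_1\in\cV_{-\kappa}.
\end{equation}
Indeed, the principal part of $V^*PV$ is invertible along $\Gamma$. Solving for one coefficient after the other, we find for any $l$ a $\psi'\in\cV_{-\kappa}$ such that $\psi''=\chi-V\psi'$ satisfies $V^*P\psi''\in\cV_{-l}$. Applying the adjugate matrix gives $\det(V^*P)\psi''\in\cV_{-\kappa}$ for large $l$. The principal part of $\det(V^*P)$ divides $h$, so it has no zero along $\Gamma$. Hence $\psi''\in\cV_{-\kappa}$, and we take $\psi_1=(\psi',\psi'')$.

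{\it Maximality.} Let $(f_0,e_0)$, with boundary effort $e_\delta$ and boundary flow $f_\delta$, lie in $\cN_X^\perp$. Testing with $e=0$, $\psi=0$ gives $e_\delta\in\cG^\perp$, so $e_\delta=\gamma\psi_0$ for some field $\psi_0$. Let $c\in\cV_0$ be $\hat C\psi_0+De_0-f_0$ extended by zero, and define $g\in\cV_\kappa$ by
\[
g(\phi)=a(\phi,\psi_0)+\int_\Gamma f_\delta^\top\gamma\phi-\int_Xe_0^\top\hat C\phi .
\]
By \eqref{green}, orthogonality to $\cN_X$ gives $c(e)+g(\psi)=0$ for all test functions satisfying \eqref{el}. The matrix $N=\begin{bmatrix}C^*&-PU\end{bmatrix}$ of \eqref{el} has a polynomial right inverse $Y$, and $I-YN$ maps all test functions to solutions. Hence $(c,g)=N^*\chi$ with $\chi=Y^*(c,g)\in\cV$, that is,
\[
c=C\chi,\qquad g=U^*P\chi .
\]
By \eqref{division}, $\chi=U\psi_1$ with $\psi_1\in\cV_{-\kappa}$. Thus $\gamma\psi_1=0$, and the derivatives of $\psi_1$ of order $\leq\kappa$ carry no layer on $\Gamma$. So $c=\hat C\psi_1$ and $g(\phi)=a(\phi,\psi_1)$. The field $\psi=\psi_0-\psi_1$ therefore satisfies $\gamma\psi=e_\delta$, $f_0=\hat C\psi+De_0$, and
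\[
\int_\Gamma f_\delta^\top\gamma\phi=\int_Xe_0^\top\hat C\phi-a(\phi,\psi)\quad\mbox{for all }\phi .
\]
Taking $\phi$ supported in the interior shows that $(e_0,\psi)$ solves \eqref{el}, so there are currents $j$ satisfying \eqref{junction}. Comparison with \eqref{green} gives $f_\delta-\gamma'j\in\cH^\perp\subset\cG$. Adding to $j$ a solution of \eqref{current} for $\mu=0$, we achieve $\gamma'j=f_\delta$. Hence the given element lies in $\cN_X$.

This proves (i)$\Rightarrow$(iii) below. The implication (iii)$\Rightarrow$(ii) is clear, and (ii)$\Rightarrow$(i) is Proposition \ref{prop:nec}.
\begin{thm}\label{th:main}
Let $F,E$ be polynomial matrices in $n$ variables satisfying \eqref{skew} and \eqref{rank}. For smooth compactly supported fields the following are equivalent.
\begin{enumerate}
\item[(i)] The boundary form $\Sigma$ is split over $\mR(\nu_2,\dots,\nu_n)$.
\item[(ii)] Some network of Stokes-Dirac structures, of any degrees, realizes $(F,E)$ on all half-spaces with normals in a non-empty open set.
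\item[(iii)] There are a homogeneous polynomial $h\neq0$ and a network of Stokes-Dirac structures of degree $0$ that realizes $(F,E)$ on every domain with $h(\hat\nu)\neq0$ at all points of $\Gamma$.
\end{enumerate}
\end{thm}
We call such a pair {\it realizable}. The domains in (iii) include polyhedra in general position without their edges, and balls from whose boundary a closed null set has been removed.
\begin{remark}
Exceptional normals cannot be avoided. For $f=\diag(\partial_1+\partial_2^3,\partial_1-\partial_2^3)e$ the class of $\Sigma$ is $\langle-\nu_2,\nu_2\rangle=0$, so the pair is realizable. Yet no network realizes it on $z_1\leq0$. Steps 1 and 2, with $\nu=(1,0)$ fixed, would show that the $2\times2$ identity matrix is split over $\mR(\xi_2)$. The specialization in Step 3 would make it split over $\mR$.
\end{remark}
\begin{example}[Off-diagonal operators]
Let $f_1=Y(\partial)e_2$, $f_2=-Y^*(\partial)e_1$, with $Y$ of any order. The diagonal blocks of $\Pi$ vanish, so $\Sigma$ is spanned by two isotropic subspaces and is split. Thus the constant coefficient operators of elasticity, of plate theory and of Maxwell's equations, cf.\ \cite{brugnoli}, are all realizable by gradients and divergences alone.
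\end{example}

\section{Signatures and sums of squares}
Call a Dirac pair {\it balanced} if $\Sigma$ has signature zero for almost all real $\nu$. This is the condition of \cite{source}, imposed direction by direction. To compare it with Theorem \ref{th:main} we use the following results on $k=\mR(\nu_2,\dots,\nu_n)$; see \cite{lam}.
\begin{enumerate}
\item[(a)] A class in $W(k)$ has finite order if and only if its signature vanishes for every ordering of $k$ (Pfister). By the Artin-Lang theorem this means that it vanishes for almost all real $\nu$.
\item[(b)] Let $\pi(k)$ be the least number of squares that suffices to write every sum of squares in $k$. The exponent of the torsion subgroup of $W(k)$ is the least power of two that is $\geq\pi(k)$. Moreover $\pi(k)\leq2^{n-1}$ \citep{pfister}.
\item[(c)] For $c\neq0$, $2^l\langle1,-c\rangle=0$ if and only if $c$ is a sum of $2^l$ squares.
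\item[(d)] $|\nu|^2=1+\nu_2^2+\dots+\nu_n^2$ is not a sum of fewer than $n$ squares in $k$ \citep{cassels}.
\end{enumerate}
The boundary form of a direct sum of pairs is the orthogonal sum of their boundary forms. So Theorem \ref{th:main}, (a) and (b) give the following.
\begin{corollary}\label{cor:copies}
A Dirac pair is balanced if and only if the direct sum of some positive number of copies of it is realizable. The least such number is the order of $\Sigma$ in $W(k)$. It is a power of two dividing $2^{n-1}$.
\end{corollary}

Every class occurs. For a scalar relation $f=p(\partial)e$, with $p$ homogeneous of degree $2l+1$,
\[
\Pi(\zeta,\eta)=p(\nu)\textstyle\sum_{i=0}^{2l}(-1)^i\zeta^{2l-i}\eta^i ,
\]
which has class $\langle(-1)^lp(\nu)\rangle$. Every non-zero element of $k$ is of the form $(-1)^lp(\nu)$ up to a square. Together with (b) this proves the following.
\begin{corollary}
Every element of $W(k)$ is the class of a diagonal skew-adjoint operator. Hence every Dirac pair becomes realizable after adjoining finitely many scalar relations. The largest number of copies needed in Corollary \ref{cor:copies} is $\pi(k)$ rounded up to a power of two.
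\end{corollary}

By (c) and (d), the order of $\langle1,-|\nu|^2\rangle$ is the least power of two that is $\geq n$. This gives explicit balanced pairs that are not realizable.
\begin{example}[A scalar pair]
For
\[
(1+\partial_1^2\Delta)f+\partial_1\Delta e=0
\]
one finds $\Pi=-|\nu|^2(\zeta^2-\zeta\eta+\eta^2)-|\nu|^4\zeta^3\eta^3$, with class $\langle|\nu|^2,-1\rangle$. The pair is balanced, and for $n\geq2$ it is not realizable. The least number of copies is two in the plane and four in space, so Corollary \ref{cor:copies} is sharp for $n=2,3$.
\end{example}
\begin{example}[Dirac operators]
Let $n\geq2$ and $f=\sum J_i\partial_ie$, with real symmetric $m\times m$ matrices satisfying $J_iJ_l+J_lJ_i=2\delta_{il}I$. In an orthonormal eigenbasis of $J_1$,
\[
\Sigma=\begin{bmatrix}I&Y\\ Y^\top&-I\end{bmatrix},\qquad Y^\top Y=(|\nu|^2-1)I .
\]
Taking the Schur complement gives the class $\frac m2\langle1,-|\nu|^2\rangle$. For an irreducible system $m/2$ equals $1,2,4,4,8,8,8,8$ for $n=2,\dots,9$, and is multiplied by $16$ when $n$ increases by $8$ \citep{lawson}. It is thus realizable if and only if $m/2\geq n$, which fails exactly for
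\[
n=2,\ 3,\ 5,\ 9 .
\]
In these four cases two copies are realizable. The case $n=2$ is the Cauchy-Riemann operator in symmetric form, and $n=3$ is the Weyl operator on $\mC^2=\mR^4$.
\end{example}

\section{Networks for Lagrangian subspaces}
Replace \eqref{skew} by $FE^*=EF^*$, with $f$ now standing for the energy variable. On an interval the boundary variables then always split \citep{source}. The same is true of the construction above, with the following changes of sign.

In Section \ref{sec:pairs} take $M=\left[\begin{smallmatrix}-E^*\\ F^*\end{smallmatrix}\right]$ and use the interchanges $(f_i,e_i)\mapsto(e_i,-f_i)$. Then $G=G^*$ and $D=D^\top$. The second realization is $(-A^*,C^*,-B^*,D)$, so $S=-S^*$, and Proposition \ref{prop:model} holds with $P=P^*$. The right side of \eqref{gram} changes sign, and $\cL$ is chosen as before. For $u\in\cL^\#$ the function $u^*Pu$ has degree $\leq1$ and is now {\it even} in $t$, so it lies in $\cO$. By maximality $\cL^\#=\cL$, and the conclusion of Proposition \ref{prop:even} holds with no further assumption.

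Choose $P_{\alpha\beta}=P_{\beta\alpha}^\top$ in \eqref{junction}. Then $a$ is symmetric, and by \eqref{green} the form
\begin{equation}\label{sympl}
\int_X(e_1^\top f_2-e_2^\top f_1)-\int_\Gamma(f_{\delta1}^\top e_{\delta2}-f_{\delta2}^\top e_{\delta1})
\end{equation}
vanishes on solutions, where $e_\delta=\gamma\psi$ and $f_\delta=\gamma'j$. In the proof of maximality, with the same $c$ and $g$, orthogonality reads $c(e)-g(\psi)=0$. Since $P=P^*$, this again gives $c=C\chi$ and $g=U^*P\chi$, and the rest is unchanged.
\begin{proposition}
Let $F,E$ satisfy $FE^*=EF^*$ and \eqref{rank}. There are constant relations \eqref{junction} and a homogeneous polynomial $h\neq0$ with the following property. On every domain with $h(\hat\nu)\neq0$ at all points of $\Gamma$, the elements $(f,e,\gamma\psi,\gamma'j)$ obtained from smooth compactly supported solutions of \eqref{junction} form a Lagrangian subspace for \eqref{sympl}, and their components $(f,e)$ are exactly the solutions of \eqref{pde}.
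\end{proposition}

\section{Conclusions}
For constant coefficient pairs of full rank, the signature of the one-dimensional theory is replaced in $n$ dimensions by a class in the Witt group of $\mR(\nu_2,\dots,\nu_n)$. For smooth compactly supported fields and generic normals, this class is the only obstruction to a synthesis from Stokes-Dirac structures, and every class occurs. Signatures detect it only up to torsion, which is removed by taking $2^{n-1}$ copies. Lagrangian pairs have no such obstruction. Boundary points with exceptional normals, Hilbert space completions and variable coefficients have not been treated.

\end{document}
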